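# Polynomially Many Simplex Pivots for Totally Unimodular LP with a Small Right-Hand Side and a Fixed Number of Arbitrary Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno solves a standard form LP problem through a sequence of artificial problems. If none of them is degenerate, he bounds the number of basic solutions generated by a polynomial in the dimensions and the largest subdeterminant $\Delta$ of the integer coefficient matrix. We give a randomized simplex rule that pivots on the given problem and needs no nondegeneracy. It also admits $k$ side constraints with arbitrary real data, which do not count toward $\Delta$. For fixed $k$, the number of pivots is polynomial in the number of variables, $\Delta$, and $U$, provided that the right-hand side of the integer rows is a real combination of a fixed number of integer vectors with entries at most $U$ in absolute value. This proviso is unnecessary if $k=0$ or if the problem is unbounded. The rule is steered by an optimal solution or an improving ray computed in advance.

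**Keywords:** Linear programming, Simplex method, Side constraints, Degeneracy, Totally unimodular.

## 1 Introduction

Mizuno [12] combines the bounds of Kitahara and Mizuno [7] with the algorithm of Tardos [18]. For an integer $m\times n$ matrix with subdeterminants at most $\Delta$, his method generates at most
$$(m+1)m^2n^4\Delta^3\log(mn^3\Delta^3)$$
basic solutions, provided that all its artificial problems are nondegenerate. In this paper we remove that assumption, dispense with the artificial problems, and allow rows on which no condition is imposed.

We consider the problem
$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0,\qquad A=\begin{pmatrix}A_0\\ W\end{pmatrix},\quad b=\begin{pmatrix}b_0\\ b_1\end{pmatrix},\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. The matrix $A_0$ is integral, and the integer $\Delta\ge1$ bounds the absolute values of its subdeterminants. The $k$ rows of $W$ and the vectors $b_1$ and $c$ are arbitrary.

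In a *simplex pivot*, the entering variable has negative reduced cost for $c$, and the leaving variable attains the minimum in the ratio test. A feasible basis is *terminal* if its reduced costs are nonnegative, or if some entering variable has no leaving variable. Put $E(h)=(4h)^{2h+4}$. Our main result, Theorem 2, says that at most
$$(2n\Delta U)^{E(h)}$$
simplex pivots, degenerate ones included, lead from any feasible basis to a terminal basis in each of the following cases.

1. $k=0$. Here $h=U=1$.
2. Problem (1) is unbounded. Here $h=k+1$ and $U=1$.
3. $b_0$ is a real linear combination of $q\ge1$ integer vectors with entries at most $U$ in absolute value. Here $h=k+q$.

Case 1 is the class treated in [12]. Case 3 is the main contribution. Suppose that $A_0$ is totally unimodular, $k$ is fixed, and $b_0$ either has polynomially bounded integer entries or takes a fixed number of distinct real values. Then the number of pivots is polynomial in $n$ alone, whatever $W$, $b_1$ and $c$ are.

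The variant of [12] by Mizuno, Sukegawa and Deza [13] still assumes nondegeneracy. Dyer and Frieze [4] give a randomized polynomial simplex algorithm for totally unimodular matrices. Brunsch, Großwendt and Röglin [2], Eisenbrand and Vempala [5], and Dadush and Hähnle [3] improve and extend it. These bounds depend on a condition number of the whole matrix, which a single side constraint can make arbitrarily bad. For network flows with one budget constraint, Holzhauser, Krumke and Thielen [6] obtain a pseudo-polynomial simplex method. Sanità [17] proves that polynomially many simplex pivots suffice on 0/1-polytopes, a class that is not closed under adding side constraints. Strongly polynomial algorithms of other kinds are available for a fixed number of side constraints [15] and, since 2026, for general LP (see [10]). They do not bound simplex paths. We know of no published polynomial pivot bound that covers case 2 or case 3.

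The result has three limitations. First, our rule is randomized and, like the rule in [17], looks at a target computed beforehand. It therefore gives short pivot sequences, but not a faster way to solve (1). Second, the exponents are large, and in case 1 they exceed those of [12]. Third, we prove no polynomial bound for bounded problems with $k\ge1$ and unrestricted $b_0$.

We use the shadow vertex rule with a random auxiliary cost, as in [2, 3]. Keeping variables at zero when they vanish at the target is taken from [17]. Lemma 3 combines the proximity argument of Tardos [18] with an isolation argument in the style of [14, 1]. The new ingredients are an auxiliary cost with several orders of magnitude, and a restart rule that compensates for our being able to randomize only the nonbasic variables.

We write $[n]=\{1,\dots,n\}$, and $N$ for the complement of a basis $B$. A *circuit* is a nonzero vector of minimal support in $\ker A_0$, scaled to have coprime integer entries. By Cramer's rule, these entries are at most $\Delta$ in absolute value. Every $z\in\ker A_0$ is a positive combination of at most $n$ circuits that *conform* to $z$, meaning that each of their nonzero entries has the sign of the corresponding entry of $z$.

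## 2 An algorithm

The information that the rule needs about its target is the following.

**Definition.** Let $h$ and $M$ be positive integers. An *$(h,M)$-guide* consists of a set $Z\subseteq[n]$ and numbers $\rho_j>0$ $(j\notin Z)$, taking at most $h$ distinct values, with two properties.

**(G1)** For every feasible basis there is $g\in\ker A$ such that $c^Tg\le0$ and
$$g_j\le M\rho_j\ \ (j\notin Z),\qquad g_j\ge\rho_j\ \ (j\in N\setminus Z),\qquad g_j=0\ \ (j\in N\cap Z).$$

**(G2)** Either (1) has an optimal solution with $x_Z=0$, or there is $u\ge0$ with $Au=0$, $c^Tu<0$ and $u_Z=0$.

Guides are constructed in Section 4. We may assume $h\le n$. Define
$$\mu=2n\Delta M,\qquad \delta=\mu^{-12h^2},\qquad \Lambda=\mu^3/\delta,\qquad \Pi=\mu^{23h^3(k+1)}.$$
These quantities are updated whenever $M$ changes.

**Algorithm**

**Step 0:** Let a feasible basis $B^0$ and an $(h,M)$-guide be given. While two consecutive values of $\rho$ have ratio less than $\Lambda$, replace the larger by the smaller and replace $M$ by $\Lambda M$. Then list the values, padded with unused larger ones if necessary, as $r_1<\dots<r_h$ with $r_{a+1}\ge\Lambda r_a$. Set $S_0=\emptyset$ and
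$$S_a=\{j\notin Z:\rho_j\le r_a\},\qquad a=1,\dots,h.$$
Set $b'=b+A_{B^0}(\epsilon,\dots,\epsilon^m)^T$ for an infinitesimal $\epsilon>0$. All ratio tests in Step 2 use $b'$.

**Step 1 (start of a phase):** Put $H_a=N\cap S_a$. Independently for each $a$, draw $\xi^a$ uniformly from $[0,1]^{H_a}$, with zeros outside $H_a$. Round its entries down to multiples of $\delta/(2n)$ to get $\hat\xi^a$. Set
$$d=\sum_{a=1}^h\hat\xi^a/r_a .$$

**Step 2:** Let $\bar c$ and $\bar d$ be the current reduced costs of $c$ and $d$. If no $j\in N\setminus Z$ has $\bar c_j<0$, go to Step 4. Otherwise choose such a $j$ minimizing $\bar d_j/(-\bar c_j)$. If $j$ has no leaving variable, stop. Otherwise pivot.

**Step 3:** If the variable that has just left is in $Z$, or if
$$\Psi=\sum_{a=1}^h|N\cap S_a|$$
is larger than at the start of the phase, go to Step 1. Otherwise go to Step 2.

**Step 4:** Move to an optimal basis by Lemma 1 below, and stop.

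Each phase is first carried out as a trial. If it has not ended after $\Pi$ pivots, the trial is discarded and new random vectors are drawn. Only completed phases are executed.

The merging in Step 0 preserves (G1) and (G2). The use of $b'$ is the lexicographic rule. Every basis that is feasible for $b'$ is nondegenerate for $b'$ and feasible for $b$. Hence all pivots in Step 2 are simplex pivots for (1), and no basis is repeated.

A variable of $Z$ never re-enters in Step 2. When we study a phase, we therefore delete the columns of $Z$ that are nonbasic at its start. The vector $g$ in (G1) vanishes on these columns, and $\Delta$ is still a valid bound. By (G2), the restricted problem has the same optimal value as (1), or both are unbounded. So the basic solution is optimal for (1) whenever Step 4 is reached.

The next lemma is essentially Lemma 5 of [17]; see also [8].

**Lemma 1** *From a feasible basis whose basic solution $x$ is optimal, at most $m$ degenerate simplex pivots lead to an optimal basis.*

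**Proof:** Let $s\ge0$ be the slack vector of an optimal dual solution, so that $s^Tx=0$. Suppose $\bar c\not\ge0$. Replace $s$ by $(1-\tau)s+\tau\bar c$, with the largest $\tau$ that keeps it nonnegative. Then $0\le\tau<1$, the new $s$ is again optimal, and its zero pattern on the basis is unchanged. Moreover, some nonbasic $j$ has $s_j=0$ and $\bar c_j<0$.

The edge direction $z$ of $j$ satisfies $s^Tz=\bar c_j<0$. Hence some basic $i$ has $s_i>0$ and $z_i<0$. Since $x_i=0$, exchanging $i$ for $j$ is a degenerate simplex pivot. It decreases the number of basic indices with $s_i>0$. When that number is zero, $s=\bar c$ and the basis is optimal. ■

Fix a phase. Call a basis of the restricted problem *regular* if it is feasible for $b'$, has no variable of $Z$ nonbasic, and is optimal for $d+tc$ for some $t\ge0$.

The first basis of the phase is optimal for $d$, because $d\ge0$ vanishes on that basis. Step 2 is the usual parametric pivot, which preserves optimality for $d+tc$ as $t$ increases. Thus every basis from which the phase pivots is regular.

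**Lemma 2** *If $y\ge0$ is the vector of reduced costs of $d+tc$ at a regular basis, then $y_j\le n^2M/\rho_j$ for all $j\in N$.*

**Proof:** The vector $d$ vanishes on $Z$, and $0\le d_j\le h/\rho_j$ elsewhere. With $g$ from (G1),
$$\sum_{j\in N}y_j\rho_j\le y^Tg=d^Tg+t\,c^Tg\le nhM\le n^2M.\qquad ■$$

## 3 The number of pivots in a phase

We keep one phase fixed, and put $K=4h(k+1)$. For a set $T$ of indices, let $\operatorname{rk}T$ be the rank of the coordinates $x_j$ $(j\in T)$, regarded as linear functions on $\ker A_0$. The nonbasic set of a basis of $A$ is independent in this sense, since it is already independent on $\ker A$. In particular, each $H_a$ is independent.

We first examine the effect of a single vector $\xi^a$. Fix $a$ and $I\subseteq S_a$, and let
$$L=\{z:A_0z=0,\ z_I=0\}.$$
We regard vectors as linear functions on $L$, with the norm
$$\|p\|=\max\{p^Tz:z\in L,\ \|z\|_\infty\le1\}\le\|p\|_1 .$$
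Let $F$ be the space of functions on $L$ spanned by the coordinates in $H_a$. Let $J$ be the set of $j\in S_a\setminus I$ whose coordinate function belongs to $F$. Then $J\supseteq H_a\setminus I$, so $J$ spans $F$. Finally, let
$$P=\{x:A_0x=b_0',\ x_I=0,\ x_J\ge0\},$$
where $b_0'$ is the upper block of $b'$.

We use the following observation twice.

**(∗)** If a function $p$ on $L$ is a combination of linearly independent coordinates, then its coefficients are at most $\Delta\|p\|$ in absolute value.

Indeed, for each of these coordinates there is a circuit in $L$ that is nonzero there and zero on the others. Evaluating $p$ on that circuit gives (∗).

**Lemma 3** *Fix $\varphi\in F$. With probability at least $1-8(\mu^4\delta)^K$ over $\xi^a$, there is a set $C\subseteq J$ with $|C|>\dim F-K$ that has the following property. If $x\in P$, and if some $y\ge0$ supported on $\{j\in J:x_j=0\}$ satisfies*
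$$\|y-\varphi-\xi^a\|\le4\delta,$$
*then $x_C=0$.*

**Proof:** We may assume $P\neq\emptyset$. Relax the inequalities of $P$ by a fixed lexicographic perturbation, much smaller than the one in $b'$. The projection of the resulting polyhedron onto the coordinates $J$ is then simple.

Suppose $p\in F$ is bounded below on $P$. Take the lexicographically smallest vertex of this projection that minimizes $p$. Its tight constraints form a basis $D\subseteq J$ of $F$. On $L$, the function $p$ equals a vector $s\ge0$ supported on $D$. Letting the relaxation tend to zero gives a point $x^\circ\in P$ with $x^\circ_D=0$.

Put $\tau=8n\Delta^2\delta$. Call $p$ *bad* if it is bounded below on $P$ and at least $K$ of the numbers $s_j$ $(j\in D)$ are at most $\tau$. We consider
$$p=\varphi+\xi^a+4\Delta\delta\,\mathbf 1_J,$$
where $\mathbf 1_J$ is the indicator vector of $J$.

*If $p$ is not bad, then $C$ exists.* If there is no pair $(x,y)$ as in the statement, take $C=J$. Otherwise, let $(x,y)$ be any such pair. By (∗), the function $p-y$ is a nonnegative combination of the coordinates in $J$. Hence $p$ is bounded below on $P$. Put
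$$C=\{j\in D:s_j>\tau\}.$$
This set does not depend on $(x,y)$, and it has more than $\dim F-K$ elements.

The point $x$ minimizes $y$ over $P$, and $\|y-p\|\le8n\Delta\delta$. Suppose that $x_j>0$ for some $j\in C$. Choose a circuit $z\in L$ that conforms to $x^\circ-x$ and has $z_j\le-1$. It is a feasible direction at $x$, and $z_D\le0$. Therefore
$$y^Tz\le s^Tz+\Delta\|y-p\|\le-s_j+\tau<0,$$
which contradicts the optimality of $x$.

*The probability that $p$ is bad.* Put $\omega=1/(n^2\Delta)$. First consider $p_0+\eta$, where $p_0\in F$ is fixed and $\eta$ is uniform on $[0,\omega]^J$. Fix $Y\subseteq J$ with $|Y|=K$, and fix the entries of $\eta$ outside $Y$.

Whenever $Y\subseteq D$, the selected vertex is the lexicographically smallest optimal vertex of the face on which the constraints in $Y$ are tight. On that face, $\eta_Y$ changes the objective only by a constant. Thus $D$ is the same for all such $\eta_Y$, and $s_j-\eta_j$ is constant for each $j\in Y$. The probability that $Y\subseteq D$ and $s_j\le\tau$ for all $j\in Y$ is therefore at most $(\tau/\omega)^K$. Summing over $Y$ gives
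$$\Pr[p_0+\eta\text{ is bad}]\le(n\tau/\omega)^K\le(\mu^4\delta)^K.\tag{2}$$

Our random vector is supported only on $H_a$, so we must transfer (2) to it. Express $\eta$, as a function on $L$, in a fixed basis of $F$ contained in $H_a$. By (∗), the resulting coefficient vector $\tilde\eta$ satisfies $\|\tilde\eta\|_\infty\le\Delta n\omega=1/n$.

Let $\xi'$ be uniform on $[-1/n,1+1/n]^{H_a}$ and independent of $\eta$. For each $\eta$, the vector $\xi'+\tilde\eta$ is uniform on a box that contains $[0,1]^{H_a}$ and has volume at most $(1+2/n)^n<8$. Badness depends only on the function induced on $L$. Hence the probability that $p$ is bad is at most 8 times the probability that $\varphi+4\Delta\delta\mathbf 1_J+\xi'+\eta$ is bad. Conditioning on $\xi'$ and applying (2) completes the proof. ■

For a regular basis, define
$$T_a=N\cap S_a,\qquad v_a=\operatorname{rk}(H_a\cup T_a)-|H_a|.$$
Thus $v_a$ counts the dimensions of $T_a$ that $\xi^a$ does not reach. Note that $T_0=\emptyset$ and $T_h=N$.

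**Lemma 4** *With probability at least $1/2$, there are at most $\Pi$ regular bases with $\max_av_a\le hK$, and each of them satisfies*
$$|T_a|-|H_a|>v_a-K,\qquad a=1,\dots,h.\tag{3}$$

**Proof:** We build lists $\mathcal L_0=\{\emptyset\},\mathcal L_1,\dots,\mathcal L_h$ of index sets. The list $\mathcal L_a$ depends only on $\xi^1,\dots,\xi^a$, and it will contain $T_a$ for every basis in question.

*Construction.* Condition on $\xi^1,\dots,\xi^{a-1}$, and put
$$f=r_a\sum_{l<a}\hat\xi^l/r_l .$$
Let $G$ be the span of $c$ and the rows of $W$. Its dimension is at most $k+1$. Consider every set $I=T\cup R$ with $T\in\mathcal L_{a-1}$, $R\subseteq S_a$ and $|R|\le hK$. With $L,F,J,P$ defined from $I$ as above, let
$$\mathcal D=\{p\in F:\ \|p\|\le\mu^3/4,\ \ p\text{ is within distance }\delta\text{ of }f+G\}.$$

Choose a maximal subset of $\mathcal D$ whose pairwise distances exceed $4\delta$, and call it the net. Every point of $\mathcal D$ is within $4\delta$ of the net. Moving each net point by at most $\delta$ into $f+G$ gives points more than $2\delta$ apart, all of norm at most $\mu^3/4+\delta$. Comparing volumes in this affine space, whose dimension is at most $k+1$, shows that the net has at most $\Lambda^{k+1}$ points.

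Apply Lemma 3 to every $I$ and every net point $\varphi$. Whenever it provides a set $C$, put into $\mathcal L_a$ all sets obtained by adding fewer than $K$ indices to $I\cup C$. Then
$$|\mathcal L_a|\le|\mathcal L_{a-1}|\,\mu^{hK}\Lambda^{k+1}\mu^K\le|\mathcal L_{a-1}|\,\mu^{23h^2(k+1)}.$$
So $|\mathcal L_h|\le\Pi$, and each level uses Lemma 3 at most $\Pi$ times. The sets $I$ and the nets at level $a$ do not depend on $\xi^a$. The probability that any application fails is therefore at most
$$8h\Pi(\mu^4\delta)^K\le8h\,\mu^{(23-32)h^3(k+1)}<1/2 .$$
Assume that none fails.

*Verification.* Take a regular basis with $\max_av_a\le hK$. Let $x$ be its basic solution for $b'$, and let $y$ be as in Lemma 2. Suppose inductively that $T_{a-1}\in\mathcal L_{a-1}$.

Choose $R\subseteq T_a$ with $|R|=v_a$ such that $H_a\cup R$ spans $H_a\cup T_a$, and put $I=T_{a-1}\cup R$. Then
$$x\in P,\qquad T_a\setminus I\subseteq J,\qquad \dim F=|H_a|+v_a-|I|.\tag{4}$$

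Let $y'$ and $y''$ be the restrictions of $y$ to $T_a\setminus I$ and to $N\setminus S_a$, respectively. On $L$ we have $y=y'+y''$ and $y\in d+G$. Hence, as functions on $L$,
$$r_ay'-\xi^a\in f+G+e,\qquad e=(\hat\xi^a-\xi^a)+r_a\sum_{l>a}\hat\xi^l/r_l-r_ay''.$$
Lemma 2 and the separation of the levels give
$$\|e\|_1\le\frac\delta2+\frac{nh+n^3M}{\Lambda}\le\delta .$$
Every $j\in T_a\setminus I$ has $\rho_j=r_a$. So Lemma 2 also gives
$$\|r_ay'-\xi^a\|\le n^3M+n\le\mu^3/4.$$
Thus $r_ay'-\xi^a\in\mathcal D$, and this function is within $4\delta$ of some net point $\varphi$.

Lemma 3, applied to the pair $(x,r_ay')$, yields $x_C=0$. Since the basis is nondegenerate for $b'$, we get $C\subseteq T_a\setminus I$. The set $T_a$ is independent, so $|T_a\setminus I|\le\dim F$. Therefore $T_a$ consists of $I\cup C$ and fewer than $K$ further indices, and $T_a\in\mathcal L_a$. Finally, (4) gives
$$|T_a|\ge|I|+|C|>|H_a|+v_a-K,$$
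which is (3).

The set $T_h=N$ determines the basis, so there are at most $|\mathcal L_h|\le\Pi$ such bases. ■

**Lemma 5** *With probability at least $1/2$, a phase ends after at most $\Pi$ pivots.*

**Proof:** Assume the event of Lemma 4. All $v_a$ are zero at the start of the phase, and a pivot increases each of them by at most one.

Suppose that the phase reaches a basis with $\max_av_a=hK$, and consider the first such basis. If a variable of $Z$ has just left, the phase ends. Otherwise the basis is regular, and (3) gives
$$\Psi-\sum_a|H_a|=\sum_a(|T_a|-|H_a|)>\sum_av_a-hK\ge0 .$$
So the phase ends in this case as well.

Consequently every pivot starts from one of the at most $\Pi$ bases counted in Lemma 4, and no basis is repeated. ■

**Theorem 1** *Suppose that (1) has an $(h,M)$-guide. From any feasible basis, the algorithm of Section 2 reaches a terminal basis after at most*
$$(2n\Delta M)^{(k+1)(4h)^{2h+1}}$$
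*simplex pivots. The expected number of trials per phase is at most two.*

**Proof:** At most $n$ phases end because a variable of $Z$ leaves. Every other phase, except the last, increases the integer $\Psi\in[0,hn]$. Thus there are at most $(n+1)(hn+1)\le\mu^3$ phases. Together with Lemma 1, this bounds the number of pivots by
$$\mu^3\Pi+m\le\mu^{27h^3(k+1)},$$
where $\mu$ has its value after Step 0.

Step 0 merges values at most $h-1$ times. Each merge replaces $\mu$ by $\mu^{12h^2+4}\le\mu^{(4h)^2}$. The bound follows from $27h^3(4h)^{2h-2}\le(4h)^{2h+1}$. The last assertion is Lemma 5. ■

## 4 Guides and the total number of pivots

It remains to find guides with small $h$ and $M$. We start with two constructions.

**Lemma 6**

*(a) Let $w$ be an optimal solution of (1), or a vector $w\ge0$ with $Aw=0$ and $c^Tw<0$. If the positive entries of $w$ are covered by $h$ intervals of the form $[r,Mr]$, then an $(h,M)$-guide exists.*

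*(b) If $k=0$ and (1) has an optimal solution, then a $(1,n\Delta)$-guide exists.*

**Proof:** (a) Let $Z$ be the zero set of $w$. For $j\notin Z$, let $\rho_j$ be the left end of an interval containing $w_j$. Then (G2) holds. For a feasible basis with basic solution $x$, take $g=w-x$ if $w$ is an optimal solution, and $g=w$ otherwise. In both cases $c^Tg\le0$ and $g\le w$, with equality on $N$. This gives (G1).

(b) Let $x^*$ be optimal, let $Z$ be its zero set, and put $\rho_j=1$. For a basic feasible solution $x$, write $x^*-x$ as a positive combination of at most $n$ conforming circuits. Let $g$ be the sum of these circuits, each taken with coefficient one.

For each such circuit $z$, the direction $-z$ is feasible at $x^*$. Hence $c^Tz\le0$, and so $c^Tg\le0$. Also $\|g\|_\infty\le n\Delta$. For $j\in N$, conformity gives $g_j\ge1$ if $x_j^*>0$, and $g_j=0$ if $x_j^*=0$. ■

The entries of a basic solution of (1) may differ by arbitrarily large factors. Under the hypothesis of case 3, however, they occupy only a few orders of magnitude. This follows from the next lemma, which is a standard consequence of Cramer's rule. A related bound, due to Goemans, appears in [16].

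**Lemma 7** *Let $\alpha\in\mathbb R^h$, and let $Q$ be a positive integer. The nonzero numbers $|z^T\alpha|$ with $z\in\mathbb Z^h$ and $\|z\|_\infty\le Q$ are covered by at most $h$ intervals $[r,Mr]$, where $M=(hQ)^{h+1}$.*

**Proof:** Cover the numbers greedily, starting from the smallest. If $h$ intervals do not suffice, there are $z^0,\dots,z^h$ with
$$|(z^i)^T\alpha|>M\,|(z^{i-1})^T\alpha|>0,\qquad i=1,\dots,h.$$
These $h+1$ vectors satisfy a nontrivial linear relation with integer coefficients at most $h!\,Q^h$ in absolute value. Multiply the relation by $\alpha$. The last term with a nonzero coefficient is then larger in absolute value than the sum of all the others, because $h\cdot h!\,Q^h\le M$. This is a contradiction. ■

**Theorem 2** *Suppose that one of the following conditions holds.*

1. *$k=0$. Put $h=U=1$.*
2. *Problem (1) is unbounded. Put $h=k+1$ and $U=1$.*
3. *$b_0=\sum_{l=1}^q\beta_lb^l$, where $q\ge1$, the $\beta_l$ are real, and the $b^l$ are integer vectors with $\|b^l\|_\infty\le U$ for a positive integer $U$. Put $h=k+q$.*

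*Then there is a guide with which the algorithm of Section 2, started at any feasible basis, reaches a terminal basis after at most*
$$(2n\Delta U)^{E(h)},\qquad E(h)=(4h)^{2h+4},$$
*simplex pivots, degenerate pivots included. For rational data and fixed $h$, and given $\Delta$ and $U$, the guide and the pivots can be computed in expected time polynomial in $\Delta$, $U$, and the input length.*

**Proof:** For a basis $B$ of $A$, choose $B'\subseteq B$ that is a basis of $A_0$, and let $\sigma$ be its determinant. Then $|B\setminus B'|=k$ and $1\le|\sigma|\le\Delta$.

Suppose first that (1) is unbounded. It then has an improving extreme ray $w$, supported on $B\cup\{j\}$ for some basis $B$ and some index $j$. Solve $A_0w=0$ for $w_{B'}$. By Cramer's rule, every entry of $\sigma w$ is an integer combination of the $k+1$ numbers $w_i$ with $i\in(B\cup\{j\})\setminus B'$, with coefficients at most $\Delta$ in absolute value. Lemmas 7 and 6(a) give a $(k+1,((k+1)\Delta)^{k+2})$-guide.

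Now suppose that (1) has an optimal basis $B$, with basic solution $w$. In case 1, we use Lemma 6(b). In case 3, solve $A_0w=b_0$ for $w_{B'}$. Every entry of $\sigma w$ is an integer combination of the $q+k$ numbers
$$\beta_1,\dots,\beta_q\quad\text{and}\quad w_i\ \ (i\in B\setminus B'),$$
with coefficients at most $n\Delta U$ in absolute value. Lemmas 7 and 6(a) apply again.

In all cases we obtain an $(h,M)$-guide with $M=(hn\Delta U)^{h+1}$, and $k+1\le h$. Since $2n\Delta M\le(2n\Delta U)^{3h^2}$, the exponent in Theorem 1 becomes at most
$$3h^3(4h)^{2h+1}\le E(h).$$

For rational data, an optimal basic solution or an improving extreme ray can be found in polynomial time [9]. The intervals are obtained by sorting its positive entries and covering them greedily. The vectors $\hat\xi^a$ have polynomial encoding length, and each pivot takes polynomial time. Each phase needs at most two trials in expectation, and a trial has at most $\Pi$ pivots. ■

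An initial feasible basis can be obtained in the same way. The usual Phase I problem appends signed unit columns to $A$ and changes none of $k$, $\Delta$, and $b_0$. In cases 1 and 3, the bound of Theorem 2 therefore also applies to Phase I, with $n+m$ in place of $n$.

## 5 Concluding remarks

The nondegenerate pivots of the algorithm trace a monotone edge path on the feasible region. Thus Theorem 2 also bounds the monotone diameter in case 3. This covers, for example, a totally unimodular polytope with polynomially bounded integer right-hand side, cut by a fixed number of arbitrary hyperplanes or half-spaces. For a half-space, the slack variable only adds a zero column to $A_0$.

The hypothesis on $b_0$ is used only to limit the orders of magnitude in one optimal solution. By Theorem 1 and Lemma 6(a), the number of pivots is polynomial in $n$ and $\Delta$ for any $b_0$, provided that $k$ is fixed and the positive entries of some optimal solution lie in a fixed number of intervals of polynomial ratio. Whether this condition can be dropped for every fixed $k$ is left open. Our argument does not settle the question, because its exponent grows with the number of intervals.

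## References

[1] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.*, 35, 855–881 (2006)

[2] T. Brunsch, A. Großwendt and H. Röglin, Solving totally unimodular LPs with the shadow vertex algorithm, arXiv:1412.5381 (2014)

[3] D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra, arXiv:1412.6705 (2014)

[4] M. Dyer and A. Frieze, Random walks, totally unimodular matrices, and a randomised dual simplex algorithm, *Math. Program.*, 64, 1–16 (1994)

[5] F. Eisenbrand and S. Vempala, Geometric random edge, arXiv:1404.1568 (2014)

[6] M. Holzhauser, S. O. Krumke and C. Thielen, A network simplex method for the budget-constrained minimum cost flow problem, arXiv:1607.02284 (2016)

[7] T. Kitahara and S. Mizuno, On the number of solutions generated by the dual simplex method, *Oper. Res. Lett.*, 40, 172–174 (2012)

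[8] K. Kukharenko and L. Sanità, On the number of degenerate simplex pivots, *Math. Program.*, 216, 757–791 (2026)

[9] L. G. Khachiyan, A polynomial algorithm in linear programming, *Soviet Math. Dokl.*, 20, 191–194 (1979)

[10] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026); this improves the first such algorithm, which it attributes to OpenAI (2026)

[11] S. Gass and T. Saaty, The computational algorithm for the parametric objective function, *Naval Res. Logist. Quart.*, 2, 39–45 (1955); the source of the parametric pivot in Step 2

[12] S. Mizuno, A strongly polynomial simplex method for totally unimodular LP, Technical Report 2014-3, Department of Industrial Engineering and Management, Tokyo Institute of Technology (2014)

[13] S. Mizuno, N. Sukegawa and A. Deza, A primal-simplex based Tardos' algorithm, *Oper. Res. Lett.*, 43, 625–628 (2015)

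[14] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica*, 7, 105–113 (1987)

[15] C. H. Norton, S. A. Plotkin and É. Tardos, Using separation algorithms in fixed dimension, *J. Algorithms*, 13, 79–98 (1992)

[16] T. Radzik, Newton's method for fractional combinatorial optimization, *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 659–669 (1992)

[17] L. Sanità, Polynomial sequences of Simplex pivots on 0/1-polytopes, arXiv:2611.26830 (2026)

[18] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.*, 34, 250–256 (1986)
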